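\documentclass{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PPE}{\mathrm{PPE}}
\newcommand{\OPI}{\mathrm{OPI}}
\newcommand{\both}{\mathrm{both}}
\newcommand{\gen}{\mathrm{general}}
\newcommand{\one}{\mathbf{1}}
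\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lcm}{lcm}

\title{How Much Welfare Do Accurate Equivariant\\ Equilibrium Approximators Lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that predict a Nash equilibrium (NE) from the payoffs of a game are often required to be player-permutation-equivariant (PPE), opponent-permutation-invariant (OPI), or both. Consider games with at most $N$ players, at most $M\ge3$ actions per player, and payoffs in $[0,1]$. Duan, Ma and Deng showed that approximators with both properties have worst social welfare ratio $M^{1-N}$ if their outputs are unconstrained, and $0$ if their outputs must be exact equilibria. In this paper, we determine the ratio exactly for approximators that always output an $\eps$-NE, for all $N\ge2$, $M\ge3$ and $\eps\in(0,1]$. The value is the same under OPI alone, and for fixed $N$ it has order $\min\{M^{1-N},(\eps/M)^{1-1/N}\}$. Under PPE alone, the known upper bound is $1/M$. For $N\ge3$ we prove the upper bound $O(N\max\{\eps,(\eps/M)^{1-1/N}\})$, and we show that for fixed $N\ge 3$, dropping OPI gains an unbounded factor exactly when $\eps M^{N-1}$ is unbounded. As a by-product, every bimatrix game has an $\eps$-NE with at least a $2\sqrt\eps-\eps$ fraction of the optimal welfare. This tight bound was previously known for $\eps\ge1/2$.
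\end{abstract}

\section{Introduction}

An equilibrium approximator takes the payoffs of a normal-form game and returns a strategy profile that should be close to an equilibrium. The names of the actions carry no strategic information, so many architectures are built to respect their permutations \citep{feng2021,marris2022,liu2024}. For Nash equilibrium (NE), \citet{duan2023} separate this requirement into two properties. Under \emph{player-permutation-equivariance} (PPE), renaming a player's actions renames her predicted strategy. Under \emph{opponent-permutation-invariance} (OPI), it leaves the other players' predicted strategies unchanged.

These properties cost social welfare. For at most $N$ players and $M\ge3$ actions, \citet[Theorem~5.7]{duan2023} prove that the worst welfare ratio against general approximators is $M^{1-N}$ under OPI or both properties, and at most $1/M$ under PPE. In these three statements the outputs may be far from equilibrium. If the outputs must be exact equilibria, they prove that the ratio under both properties is $0$.

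A useful approximator lies between these extremes, since its exploitability is small but positive. In this paper, we ask how much welfare an equivariant approximator can keep at exploitability $\eps$.

\subsection{Our Contributions}

Throughout, payoffs lie in $[0,1]$, $M\ge3$, and the approximator must output an $\eps$-NE of every game.

First, we find the exact ratio under both properties, and under OPI alone, for every $N\ge2$ and $\eps\in(0,1]$ (Theorem~\ref{thm:main}). It is the value of an explicit minimization, which has a closed form when $M\ge2N-2$. For bimatrix games and $\eps\le1/(M-1)$, the ratio is
\[
\min\Big\{\frac1M,\ 2\sqrt{\frac{\eps}{M-1}}-\eps\Big\},
\]
and in this case the same value holds under PPE alone. For general $N$, accuracy costs nothing in the worst case once $\eps\ge(N-1)M^{1-N}$. For fixed $N$ and $\eps\le M^{1-N}$, the ratio has order $(\eps/M)^{1-1/N}$. The welfare guarantee comes from a fixed point at which every player who leaves the optimal actions earns a known amount by doing so. The matching example is a coordination game with exit options, whose incentive constraints telescope.

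Second, for $N\ge3$ we find the accuracy at which dropping OPI starts to help (Theorems~\ref{thm:ppe-upper} and~\ref{thm:ppe-lower}). The bounds $1/M$ and $M^{1-N}$ leave room for PPE alone to be better by a factor exponential in $N$. We construct a game showing that the factor is at most $90N^2$ whenever $\eps\le M^{1-N}$. The threshold has the right order for fixed $N$: at $\eps=KM^{1-N}$ with $K\ge1$, the factor is at least $K^{1/(N+2)}/N$.

The upper bounds apply to every architecture with the stated symmetry and accuracy. The lower bounds, like those of \citet{duan2023}, concern the class of all functions with the symmetry. We do not claim that the approximators attaining them are continuous or efficiently computable.

\subsection{Further Related Work}

The closest work without symmetry is that of \citet{czumaj2015}. They show that every bimatrix game has an $\eps$-NE with a $(1-\sqrt{1-\eps})^2$ fraction of the optimal welfare, and that the best fraction is $2\sqrt\eps-\eps$ when $\eps\ge1/2$. For small $\eps$ their guarantee has order $\eps^2$. Corollary~\ref{cor:pos} shows that $2\sqrt\eps-\eps$ is the answer for every $\eps\in(0,1]$; to our knowledge the range $\eps<1/2$ was open. \citet{deligkas2016} study the hardness of finding an $\eps$-NE with high welfare, \citet{christodoulou2008} bound the price of stability of multiplicative approximate equilibria in congestion games, and \citet{liu2026} study the trade-off between exploitability and welfare within a given game.

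Equilibria that respect the symmetries of a game go back to \citet{nash1951}. \citet{emmons2022} show that in common-payoff games, locally optimal profiles among those respecting player symmetries are equilibria. \citet{tewolde2025} study the complexity of finding symmetries and equilibria that respect them, and give examples where respecting them lowers payoffs.

Our fixed point can be read as an equilibrium of a game with logarithmic penalties, a device due to \citet{harsanyi1973}. Our examples extend the $3\times3$ coordination game with an outside option of \citet{duan2023}, and the exit payoffs in Theorem~\ref{thm:main} resemble those of the centipede game \citep{rosenthal1981}. The proof of Theorem~\ref{thm:ppe-upper} uses a quantitative form of a familiar fact: three parties with only pairwise shared randomness cannot produce a common random bit \citep{fritz2012}.

\subsection{Organization}

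Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:equiv} defines the approximator classes and their welfare ratios. Section~\ref{sec:opi} gives the exact ratio with OPI, and Section~\ref{sec:ppe} treats PPE alone. Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

\subsection{Game Theory}

\paragraph{Normal-Form Game}
A game has $n\ge2$ players, action sets $\Aa_i=[m_i]$, and payoffs $u=(u_i)_{i\in[n]}$ with $u_i:\Aa\to[0,1]$, where $\Aa=\prod_i\Aa_i$. A product strategy is $\sigma=(\sigma_i)_{i\in[n]}$ with $\sigma_i\in\Delta\Aa_i$, and $u_i(\sigma)$ is the expected payoff. The social welfare and its optimum are
\[
\SW(\sigma,u)=\sum_i u_i(\sigma),\qquad \OPT(u)=\max_{a\in\Aa}\SW(a,u).
\]

\paragraph{Equilibrium Approximation}
The exploitability of $\sigma$ is
\[
\Ee(\sigma,u)=\max_{i\in[n]}\max_{a_i\in\Aa_i}\big(u_i(a_i,\sigma_{-i})-u_i(\sigma)\big).
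\]
We call $\sigma$ an $\eps$-NE if $\Ee(\sigma,u)\le\eps$, and an NE if $\Ee(\sigma,u)=0$.

\subsection{Equilibrium Approximator}

Fix $N\ge2$ and $M\ge3$. An \emph{approximator} is a Borel map $f$ that assigns a product strategy $f(u)$ to each game with $n\le N$ and all $m_i\le M$. It is \emph{$\eps$-accurate} if $\Ee(f(u),u)\le\eps$ for every such game. Every approximator is $1$-accurate, and the $0$-accurate ones are the NE oracles.

\section{Equivariant Equilibrium Approximator}\label{sec:equiv}

Let $\Gg_i$ be the group of permutations of $\Aa_i$, viewed as a subgroup of $\Gg=\prod_i\Gg_i$. An element $\rho\in\Gg$ acts on games by $(\rho u)_i(a)=u_i(\rho^{-1}a)$ and on strategies by $(\rho\sigma)_i(a_i)=\sigma_i(\rho_i^{-1}a_i)$. Replacing $(\sigma,u)$ by $(\rho\sigma,\rho u)$ preserves welfare and exploitability.

\begin{definition}[\citealp{duan2023}]
An approximator $f$ is PPE if $f(\rho_iu)_i=\rho_if(u)_i$ for all $u$, $i$ and $\rho_i\in\Gg_i$. It is OPI if $f(\rho_iu)_j=f(u)_j$ for all $u$, $j\ne i$ and $\rho_i\in\Gg_i$.
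\end{definition}

Having both properties is equivalent to $f(\rho u)=\rho f(u)$ for all $\rho\in\Gg$. For $X\in\{\PPE,\OPI,\both\}$, let $\Ff_X^\eps$ be the class of $\eps$-accurate approximators with property $X$. Let $\Ff_\gen^\eps$ be the class of all $\eps$-accurate approximators. We apply the worst social welfare ratio of \citet[Definition~5.5]{duan2023} to these classes.

\begin{definition}[Welfare ratio at accuracy $\eps$]
Fix a benchmark accuracy $\eps'\in[0,1]$, and let
\[
R_X(\eps)=\inf_{\Dd}\ \frac{\sup_{f\in\Ff_X^\eps}\EE_{u\sim\Dd}\,\SW(f(u),u)}{\sup_{f\in\Ff_\gen^{\eps'}}\EE_{u\sim\Dd}\,\SW(f(u),u)},
\]
where $\Dd$ ranges over the payoff distributions with a positive denominator.
\end{definition}

The results of \citet{duan2023} concern $\eps=\eps'=1$ and $\eps=\eps'=0$. \emph{All our results hold for every choice of $\eps'$}, so we omit it from the notation. The reason is that our lower bounds compare with $\OPT(u)$ in every game, while our upper bounds compare with a pure NE.

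\subsection{Invariant Strategies}

Let $\Aut(u)=\{\gamma\in\Gg:\gamma u=u\}$. For a subgroup $H\le\Aut(u)$, we call $\sigma$ \emph{$H$-invariant} if each $\sigma_i$ is constant on the $H$-orbits in $\Aa_i$. When $H=\Aut(u)$ we simply say \emph{invariant}. Let $\Dd_u$ be the distribution of $\rho u$ for uniform $\rho\in\Gg$. Two lemmas let us pass between approximators and invariant strategies. The second is a form of the orbit averaging argument of \citet[Theorems~4.8 and~4.9]{duan2023}.

\begin{lemma}\label{lem:select}
For each $\eps\in(0,1]$ there is $f\in\Ff_\both^\eps$ such that, in every game $u$, $f(u)$ has the largest welfare among the invariant $\eps$-NE of $u$.
\end{lemma}

\begin{lemma}\label{lem:average}
Let $u$ be a game. Suppose that $f$ is OPI, or that $f$ is PPE and $u$ has two players. Then $u$ has an invariant product strategy $\bar\sigma$ with
\[
\SW(\bar\sigma,u)=\EE_{v\sim\Dd_u}\SW(f(v),v),\qquad \Ee(\bar\sigma,u)\le\EE_{v\sim\Dd_u}\Ee(f(v),v).
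\]
\end{lemma}

\section{Theoretical Analysis of Approximators with OPI}\label{sec:opi}

\subsection{The Exact Ratio}

A \emph{configuration} is a triple $(d,I,p)$ with $d\in[M]^N$, $\emptyset\ne I\subseteq[N]$ and $p\in(0,1]^N$, such that $p_i=1$ whenever $d_i=M$. Informally, player $i$ has $d_i$ indistinguishable optimal actions and plays them with total probability $p_i$, and $I$ is the set of players who are paid at the optimum. Define
\begin{equation}\label{eq:V}
q(d)=\frac{\lcm(d_1,\dots,d_N)}{d_1\cdots d_N},\qquad
V(d,I,p)=\frac1{|I|}\bigg[q(d)\sum_{i\in I}\prod_{j\ne i}p_j+\eps\sum_{i=1}^N\Big(\frac1{p_i}-1\Big)\bigg].
\end{equation}
Let $\Phi(\eps)$ be the minimum of $V$ over all configurations. It is attained for $\eps>0$, because $V\to\infty$ as any $p_i\to0$.

\begin{theorem}\label{thm:main}
For all $N\ge2$, $M\ge3$ and $\eps\in(0,1]$,
\[
R_\both(\eps)=R_\OPI(\eps)=\Phi(\eps).
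\]
If $N=2$, then also $R_\PPE(\eps)=\Phi(\eps)$. Moreover, for every $N\ge2$, a single $f\in\Ff_\both^\eps$ satisfies $\SW(f(u),u)\ge\Phi(\eps)\OPT(u)$ in every game.
\end{theorem}

To evaluate $\Phi$, put
\begin{equation}\label{eq:psi}
\psi(q,\eps)=\min_{0<p\le1}\Big\{qp^{N-1}+\eps\Big(\frac1p-1\Big)\Big\}=
\begin{cases}
Nq^{1/N}\big(\frac{\eps}{N-1}\big)^{1-1/N}-\eps&\text{if }\eps\le(N-1)q,\\[2pt]
q&\text{otherwise.}
\end{cases}
\end{equation}
In the first case the minimizer satisfies $p^N=\eps/((N-1)q)$. The function $\psi$ is nondecreasing in both arguments.

\begin{corollary}\label{cor:closed}
Let $N\ge2$, $M\ge3$ and $\eps\in(0,1]$.
\begin{enumerate}
\item If $M\ge2N-2$, then $\Phi(\eps)=\min\{M^{1-N},\ \psi((M-1)^{1-N},\eps)\}$.
\item If $\eps\ge(N-1)M^{1-N}$, then $\Phi(\eps)=M^{1-N}$.
\item With $g=\min\{M^{1-N},(\eps/M)^{1-1/N}\}$, we always have $g/N\le\Phi(\eps)\le3g$.
\end{enumerate}
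\end{corollary}

The proofs are in Appendix~\ref{app:opi}. The next two subsections describe the two directions of the theorem.

\subsection{The Welfare Guarantee}

One can obtain an $\eps$-NE by mixing an exact NE with a small amount of the optimum. This guarantees little welfare, since all the players must reach the optimum at once. Instead, we let each player put as much weight on her optimal actions as her own incentive constraint allows. If that weight is small, her alternative must be valuable, and she collects its value.

\begin{lemma}\label{lem:anchor}
Let $\eps>0$ and $H\le\Aut(u)$. For each player $i$, let $B_i\subseteq\Aa_i$ be an $H$-orbit and let $\tau_i$ be uniform on $B_i$. Then $u$ has an $H$-invariant $\eps$-NE $\sigma$ such that, for every $i$, $p_i=\sigma_i(B_i)$ is positive and
\begin{equation}\label{eq:anchor}
u_i(\sigma)=u_i(\tau_i,\sigma_{-i})+\eps\Big(\frac1{p_i}-1\Big).
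\end{equation}
\end{lemma}

The two terms of \eqref{eq:anchor} give the two terms of \eqref{eq:V}. Taking $H$ trivial gives a statement without symmetry.

\begin{corollary}\label{cor:pos}
For $\eps\in(0,1]$, every $N$-player game with payoffs in $[0,1]$ has an $\eps$-NE with welfare at least $\psi(1,\eps)\OPT(u)$. For $N=2$ this fraction is $2\sqrt\eps-\eps$, and it is best possible for every $\eps\in(0,1]$.
\end{corollary}

\subsection{The Extremal Games}

We describe the case $d=(M-1,\dots,M-1)$, $I=[N]$ and $p_i=p$. Each player has $M-1$ coordination actions and one exit action. If everyone chooses the same coordination action, everyone gets $1$. If some players exit, only the one with the smallest index $i$ is paid, and she gets $N(M-1)^{1-N}p^{N-i}$. All other payoffs are zero.

\begin{example}
For $N=2$, $M=3$, $\eps\le1/2$ and $p=\sqrt{2\eps}$, the game is
\[
u=\begin{bmatrix}
\mathbf{1,1}&0,0&0,1\\
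0,0&\mathbf{1,1}&0,1\\
p,0&p,0&p,0
\end{bmatrix}.
\]
The bold entries are NE with welfare $2$. In an invariant strategy, player $i$ splits some mass $s_i$ equally between her first two actions, and the welfare is $p+(1-p)s_1$. The two players' gains from exiting are $s_1(p-s_2/2)$ and $s_1s_2/2$. In an $\eps$-NE their sum $ps_1$ is at most $2\eps$, so $s_1\le p$. The welfare is therefore at most $2(\sqrt{2\eps}-\eps)$.
\end{example}

Appendix~\ref{app:upper} treats the general case. By Lemma~\ref{lem:average}, the upper bounds in Theorem~\ref{thm:main} need only that the \emph{expected} exploitability on the hard distribution is at most $\eps$. They therefore also apply when accuracy is measured by the expected loss used in training.

\section{Theoretical Analysis of Approximators with PPE Only}\label{sec:ppe}

Without OPI, two players can coordinate by reading the action labels of a third. The third player cannot use her own labels, so she may be left with a profitable deviation. The next theorem shows that this limits what an accurate approximator can gain.

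\begin{theorem}\label{thm:ppe-upper}
For all $N\ge3$, $M\ge3$ and $\eps\in(0,1]$,
\[
R_\PPE(\eps)\le90N\max\big\{\eps,\ (\eps/M)^{1-1/N}\big\}.
\]
\end{theorem}

The averaging argument is unavailable here, because the players' outputs on a randomly relabeled game need not be independent. We use a game in which, at any $\eps$-NE where someone tries to coordinate with substantial probability, all players use nearly the same distribution on the coordination actions. Relabeling one player at a time then forces this distribution to be nearly uniform. In that case exiting is better, which is a contradiction. See Appendix~\ref{app:ppe-upper}.

At $\eps=M^{1-N}$, the theorem lowers the bound $1/M$ to $90NM^{1-N}$. For much larger $\eps$, the labels become useful.

\begin{theorem}\label{thm:ppe-lower}
Let $N\ge3$, $M\ge3$, and $\eps=KM^{1-N}\le1$ with $K\ge1$. There is $f\in\Ff_\PPE^\eps$ such that, in every game,
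\[
\SW(f(u),u)\ge\frac{K^{1/(N+2)}}{N}\,M^{1-N}\,\OPT(u).
\]
\end{theorem}

In the proof, a game either has a good invariant strategy, or has a small orbit of optimal joint actions. In the second case, one player's labels select a part of that orbit for the others to aim at. See Appendix~\ref{app:ppe-lower}. Combining the two theorems with Theorem~\ref{thm:main}, Corollary~\ref{cor:closed}(3) and $\Phi(\eps)\le M^{1-N}$ gives the following threshold.

\begin{corollary}\label{cor:threshold}
Let $N\ge3$, $M\ge3$, $\eps\in(0,1]$ and $K=\max\{1,\eps M^{N-1}\}$. Then
\[
\max\Big\{1,\frac{K^{1/(N+2)}}N\Big\}\le\frac{R_\PPE(\eps)}{R_\both(\eps)}\le90N^2K.
\]
Hence, for fixed $N$, this quotient is bounded along a sequence of pairs $(M,\eps)$ if and only if $\eps M^{N-1}$ is bounded.
\end{corollary}

\section{Conclusion and Future Work}\label{sec:conclusion}

For $M\ge3$, we determined the worst social welfare ratio of $\eps$-accurate approximators with OPI, with or without PPE. For a fixed number $N\ge3$ of players, two changes occur at the same scale $\eps\approx M^{1-N}$. Far below it, accuracy costs welfare, and dropping OPI recovers only a constant factor. Far above it, accuracy is free for OPI approximators, and dropping OPI gains an unbounded factor.

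We have not determined $R_\PPE(\eps)$ exactly for $N\ge3$, and our bounds on it are far apart when $\eps M^{N-1}$ is large. Theorem~\ref{thm:ppe-upper} also uses accuracy on every relabeling of the hard game, and we do not prove it under a bound on the expected exploitability. The exact ratio for $M=2$ is another open case.

\appendix

\section{Omitted Proofs in Section~\ref{sec:equiv}}

\subsection{Proof of Lemma~\ref{lem:select}}

In each $\Gg$-orbit of games, let $u^\circ$ be the lexicographically least game. Its invariant $\eps$-NE form a compact set, which is nonempty by Lemma~\ref{lem:anchor} (proved independently below). Among those with the largest welfare, let $\sigma^\circ$ be the lexicographically least. Set $f(\rho u^\circ)=\rho\sigma^\circ$.

If $\rho u^\circ=\rho'u^\circ$, then $\rho^{-1}\rho'\in\Aut(u^\circ)$ fixes $\sigma^\circ$, so $f$ is well defined. By construction it is $\eps$-accurate and commutes with $\Gg$. Since $\Aut(\rho u^\circ)=\rho\Aut(u^\circ)\rho^{-1}$, the map $\rho$ is a welfare-preserving bijection between the invariant $\eps$-NE of $u^\circ$ and those of $\rho u^\circ$. So $f$ is optimal in every game. Finally, the graph of $f$ is defined by a first-order formula over the reals. It is therefore semialgebraic, and $f$ is Borel. \qed

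\subsection{Proof of Lemma~\ref{lem:average}}

For $\rho\in\Gg$ put
\begin{equation}\label{eq:pull}
\sigma^\rho=\rho^{-1}f(\rho u).
\end{equation}
Its welfare and exploitability in $u$ equal those of $f(\rho u)$ in $\rho u$. The definitions give three facts:
\begin{enumerate}
\item[(a)] If $\gamma\in\Aut(u)$, then $\sigma^{\rho\gamma}=\gamma^{-1}\sigma^\rho$.
\item[(b)] If $f$ is OPI, then $\sigma_i^\rho=\rho_i^{-1}f(\rho_iu)_i$ depends only on $\rho_i$.
\item[(c)] If $f$ is PPE, then $\sigma_i^\rho=f(\rho_{-i}u)_i$ does not depend on $\rho_i$. This holds for any number of players.
\end{enumerate}
Draw $\rho$ uniformly and let $\bar\sigma_i=\EE\sigma_i^\rho$. By (a), $\bar\sigma$ is invariant. By (b), or by (c) with two players, the components $\sigma_i^\rho$ are independent. Multilinearity gives $u_i(\bar\sigma)=\EE u_i(\sigma^\rho)$ and $u_i(a_i,\bar\sigma_{-i})=\EE u_i(a_i,\sigma_{-i}^\rho)$ for all $i$ and $a_i$. Both claims follow. \qed

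\section{Omitted Proofs in Section~\ref{sec:opi}}\label{app:opi}

\subsection{Proof of Lemma~\ref{lem:anchor}}

The $H$-invariant product strategies form a nonempty compact convex subset of $\prod_i\Delta\Aa_i$. For such a $\sigma$, the function $a_i\mapsto u_i(a_i,\sigma_{-i})$ is constant on $H$-orbits. Hence player $i$ has an $H$-invariant best response. Define the continuous functions
\[
v_i=\max_{a_i}u_i(a_i,\sigma_{-i}),\qquad w_i=u_i(\tau_i,\sigma_{-i}),\qquad r_i=\frac{\eps}{\max\{\eps,\ v_i-w_i\}}\in(0,1],
\]
and the correspondence
\[
\sigma\longmapsto\prod_i\big\{r_i\tau_i+(1-r_i)x_i:\ x_i\text{ is an $H$-invariant best response to }\sigma_{-i}\big\}.
\]
It has nonempty convex values and a closed graph, so it has a fixed point $\sigma$ \citep{kakutani1941}. There $u_i(\sigma)=w_i+(1-r_i)(v_i-w_i)$, and player $i$ can gain at most $r_i(v_i-w_i)\le\eps$.

If $r_i=1$, then $\sigma_i=\tau_i$ and $p_i=1$, so \eqref{eq:anchor} holds. If $r_i<1$, then $v_i-w_i=\eps/r_i>0$. Every action in $B_i$ earns $w_i$, so best responses avoid $B_i$ and $p_i=r_i$. Again \eqref{eq:anchor} holds. \qed

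\subsection{Useful Lemmas}

Write $q_0=(M-1)^{1-N}$. We single out two types of configuration.
\begin{description}
\item[Type A:] $d=(M-1,\dots,M-1)$, $I=[N]$, and all $p_i$ are equal. The least value of $V$ on this type is $\psi(q_0,\eps)$.
\item[Type B:] at least two of the $d_i$ equal $M$, and $q(d)<q_0$. This includes $d=(M,\dots,M)$, for which $V=M^{1-N}$.
\end{description}

\begin{lemma}\label{lem:config}
Every configuration satisfies $V(d,I,p)\ge\psi(q(d),\eps)$ and $q(d)\ge M^{1-N}$. Consequently,
\begin{equation}\label{eq:sandwich}
\psi(M^{1-N},\eps)\le\Phi(\eps)\le\min\{M^{1-N},\psi(q_0,\eps)\}.
\end{equation}
Moreover, $\Phi(\eps)$ is attained by a configuration of type A or B.
\end{lemma}

\begin{proof}
For $i\in I$, let $\bar p$ be the geometric mean of $(p_j)_{j\ne i}$. By the AM--GM inequality,
\[
q(d)\prod_{j\ne i}p_j+\frac{\eps}{N-1}\sum_{j\ne i}\Big(\frac1{p_j}-1\Big)\ge q(d)\bar p^{\,N-1}+\eps\Big(\frac1{\bar p}-1\Big)\ge\psi(q(d),\eps).
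\]
Sum over $i\in I$. Each nonnegative term $1/p_j-1$ appears at most $N-1$ times, so $V\ge\psi(q(d),\eps)$. Next, $q(d)\ge\max_id_i/\prod_id_i\ge M^{1-N}$. Together with the values listed for the two types, this gives \eqref{eq:sandwich}.

Take a minimizing configuration. If $q(d)\ge q_0$, its value is at least $\psi(q_0,\eps)$, so some configuration of type A is also a minimizer. If at most one $d_i$ equals $M$, then $q(d)\ge\max_id_i/\prod_id_i\ge q_0$. So a minimizer with $q(d)<q_0$ has type B.
\end{proof}

\begin{lemma}\label{lem:guarantee}
Let $H\le\Aut(u)$, let $a^*$ attain $\OPT(u)$, and let $d_i$ be the size of the $H$-orbit $B_i$ of $a_i^*$. Put $d_i=1$ for $n<i\le N$. There are an $H$-invariant $\eps$-NE $\sigma$ and a configuration $(d,I,p)$ with $\SW(\sigma,u)\ge V(d,I,p)\OPT(u)$.
\end{lemma}

\begin{proof}
Take $\sigma$ and $p$ from Lemma~\ref{lem:anchor}, and let $c_i=u_i(a^*)$. For $i>n$ put $p_i=1$ and $c_i=0$. If $d_i=M$, then $B_i=\Aa_i$, so $p_i=1$ as required.

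Let $O=Ha^*\subseteq\prod_iB_i$. The group $H$ permutes the fibres of the projection $O\to B_i$ transitively, so they have equal size. Hence every $d_i$ divides $|O|$, and $|O|\ge\lcm(d_1,\dots,d_N)$. Since $u_i=c_i$ on $O$ and payoffs are nonnegative,
\[
u_i(\tau_i,\sigma_{-i})\ge c_i\,|O|\,\frac1{d_i}\prod_{j\ne i}\frac{p_j}{d_j}\ge c_i\,q(d)\prod_{j\ne i}p_j.
\]
Summing \eqref{eq:anchor} gives
\[
\SW(\sigma,u)\ge L(c):=q(d)\sum_ic_i\prod_{j\ne i}p_j+\eps\sum_i\Big(\frac1{p_i}-1\Big).
\]
Choose the nonempty $I$ that minimizes $V(d,I,p)$. The affine function $c\mapsto L(c)-V(d,I,p)\sum_ic_i$ is then nonnegative at every vertex of $[0,1]^N$, and hence on the whole cube. Since $\sum_ic_i=\OPT(u)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

Lemma~\ref{lem:guarantee} with $H=\Aut(u)$ and Lemma~\ref{lem:select} give $f\in\Ff_\both^\eps$ with welfare at least $\Phi(\eps)\OPT(u)$ in every game. So all three ratios are at least $\Phi(\eps)$. We prove the upper bound in four steps.

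\paragraph{Step 1: the game.}
Fix a minimizing configuration of type A or B. Renumber the players so that $d_i<M$ exactly for $i\le k$, and $p_1\ge\dots\ge p_k$. Here $k=0$ is allowed. Put
\[
q=q(d),\qquad P=\prod_jp_j,\qquad C=qP\sum_{i\in I}\frac1{p_i}.
\]
Player $i$ has the coordination actions $\ZZ_{d_i}$. If $i\le k$, she also has an exit action $\bot$. So each player has at most $M$ actions. Let
\[
O=\{(t\bmod d_1,\dots,t\bmod d_N):t\in\ZZ\},\qquad |O|=\lcm(d_1,\dots,d_N).
\]
In type A, let $\mu(a)=1$. In type B, players $N-1$ and $N$ both have action set $\ZZ_M$, and we let $\mu(a)=\frac{M}{M-1}\one[a_{N-1}\ne a_N]$. Define
\[
u_i(a)=\begin{cases}
1&\text{if $a\in O$ and $i\in I$},\\
\mu(a)\,C/\prod_{j<i}p_j&\text{if $a_i=\bot$ and $a_j\ne\bot$ for all $j<i$},\\
0&\text{otherwise.}
\end{cases}
\]

\paragraph{Step 2: the payoffs lie in $[0,1]$, and there is an NE with welfare $|I|$.}
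Only the exit payoffs need checking, so assume $k\ge1$. Since $p_k=\min_jp_j$, we have $C\le NqP/p_k=Nq\prod_{j<k}p_j$. Every exit payoff is therefore at most $Nq\,\mu(a)$. In type A this is at most $N2^{1-N}\le1$. In type B, $k\ge1$ forces $N\ge3$, and the exit payoffs are at most $NM/(M-1)^N$. For $N,M\ge3$ this expression decreases in both variables, and it is less than $1$ at $(N,M)=(3,4)$ and $(4,3)$. The remaining case $N=M=3$ does not occur: there $d=(d_1,3,3)$ with $d_1\le2$, so $q=1/3>q_0$.

For any $k\ge 0$, every $a\in O$ is an NE with welfare $|I|$. Players in $I$ already get the largest possible payoff. Players outside $I$ exist only in type B. They get nothing from a coordination action, and nothing from exiting because $a_{N-1}=a_N$.

\paragraph{Step 3: invariant $\eps$-NE have welfare at most $|I|\Phi(\eps)$.}
Adding $1$ to all coordination actions and fixing $\bot$ is an automorphism of $u$. So an invariant $\eps$-NE $\sigma$ spreads some mass $s_i$ uniformly on $\ZZ_{d_i}$, with $s_i=1$ for $i>k$. Put $S=\prod_js_j$. Under $\sigma$, the factor $\mu$ has mean $1$ and does not depend on the actions of players $1,\dots,k$. Hence, for $i\le k$,
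\[
h_i:=u_i(\bot,\sigma_{-i})=C\prod_{j<i}\frac{s_j}{p_j}.
\]
Put $h_i=0$ for $i>k$. For every $i$ we have $u_i(\sigma)=qS\one[i\in I]+(1-s_i)h_i$ and $h_i\le u_i(\sigma)+\eps$. Therefore
\begin{align*}
u_i(\sigma)&\le u_i(\sigma)+\Big(\frac1{p_i}-1\Big)\big(u_i(\sigma)+\eps-h_i\big)\\
&=\frac{qS}{p_i}\one[i\in I]+\Big(1-\frac{s_i}{p_i}\Big)h_i+\eps\Big(\frac1{p_i}-1\Big).
\end{align*}
Sum over $i$. The first terms add up to $CS/P$. The second terms telescope to $C(1-S/P)$, since $s_j=p_j=1$ for $j>k$. Thus
\[
\SW(\sigma,u)\le C+\eps\sum_i\Big(\frac1{p_i}-1\Big)=|I|\,\Phi(\eps).
\]

\paragraph{Step 4: approximators.}
Take $\Dd=\Dd_u$. By Step 2, some NE oracle has expected welfare at least $|I|$, and this oracle belongs to $\Ff_\gen^{\eps'}$ for every $\eps'$. By Lemma~\ref{lem:average} and Step 3, every $f\in\Ff_\OPI^\eps$ has expected welfare at most $|I|\Phi(\eps)$. Hence $R_\both(\eps)\le R_\OPI(\eps)\le\Phi(\eps)$. When $N=2$, the same argument applies to $\Ff_\PPE^\eps$. \qed

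\subsection{Proof of Corollary~\ref{cor:closed}}

For (1), suppose that $d_i<M=d_j$ for some $i,j$. Then
\[
q(d)\ge\frac{\lcm(d_i,M)}{d_iM^{N-1}}=\frac{M}{\gcd(d_i,M)}\,M^{1-N}\ge2M^{1-N}\ge q_0.
\]
The last step uses $(1-1/M)^{N-1}\ge1-(N-1)/M\ge1/2$. So type B contains only $d=(M,\dots,M)$, and Lemma~\ref{lem:config} gives the formula.

Part (2) follows from \eqref{eq:psi} and \eqref{eq:sandwich}.

For (3), put $q=M^{1-N}$. If $\eps\le q$, then $g=q^{1/N}\eps^{1-1/N}\ge\eps$, so
\[
\psi(q,\eps)\ge\frac{N}{N-1}\,g-\eps\ge\frac gN.
\]
Choosing $p=(\eps/q_0)^{1/N}$ in \eqref{eq:psi} gives $\psi(q_0,\eps)\le2(\eps/(M-1))^{1-1/N}\le3g$. If $\eps\ge q$, then $g=q$ and $\psi(q,\eps)\ge\psi(q,q)\ge q/N$. In both cases \eqref{eq:sandwich} finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:pos}}

Apply Lemma~\ref{lem:guarantee} with $H$ trivial and $M$ large enough. Then $d=(1,\dots,1)$ and $q(d)=1$, so $V\ge\psi(1,\eps)$ by Lemma~\ref{lem:config}.

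For tightness when $N=2$, let player 2 choose between the payoff pairs $(1,0)$ and $(0,\sqrt\eps)$, whatever player 1 does. Then $\OPT(u)=1$. An $\eps$-NE puts probability $s\le\sqrt\eps$ on the first choice, so its welfare is $s+(1-s)\sqrt\eps\le2\sqrt\eps-\eps$. \qed

\section{Omitted Proofs in Section~\ref{sec:ppe}}

\subsection{Proof of Theorem~\ref{thm:ppe-upper}}\label{app:ppe-upper}

Put $\bar g=\max\{\eps,(\eps/M)^{1-1/N}\}$. A game with constant positive payoffs shows that $R_\PPE(\eps)\le1$, so we may assume $90N\bar g\le1$. Define
\[
m=M-1,\qquad\delta=33N\bar g,\qquad\lambda=(4/3)^Nm^{1-N},\qquad\eta=\eps/\delta.
\]
Then $\delta<0.4$, $\lambda\le2(2/3)^N<0.6$ and $11N\eta\le1/3$. Each of $N$ players has the actions $\ZZ_m\cup\{\bot\}$, and
\[
u_i(a)=\begin{cases}
1&\text{if }a_1=\dots=a_N\ne\bot,\\
\delta+\lambda\one[a_j\ne\bot\text{ for all }j\ne i]&\text{if }a_i=\bot,\\
0&\text{otherwise.}
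\end{cases}
\]
All payoffs lie in $[0,1]$, and $(0,\dots,0)$ is an NE with welfare $N$. The simultaneous cyclic shifts of $\ZZ_m$ are automorphisms of $u$.

\paragraph{Step 1: the structure of one $\eps$-NE.}
Let $\sigma$ be any $\eps$-NE of $u$. Write
\[
s_i=\sigma_i(\ZZ_m),\qquad S=\prod_js_j,\qquad z(b)=\prod_j\sigma_j(b)\quad(b\in\ZZ_m),\qquad Z=\sum_bz(b).
\]
Let $v_i$ be the best-response payoff of player $i$, and let $h_i=\delta+\lambda\prod_{j\ne i}s_j$ be her exit payoff. Then $v_i\ge h_i\ge\delta$ and $v_i\sigma_i(b)\ge z(b)$. In particular $s_iv_i\ge Z$. Since $u_i(\sigma)=Z+(1-s_i)h_i$, her incentive constraint reads
\begin{equation}\label{eq:regret}
(s_iv_i-Z)+(1-s_i)(v_i-h_i)\le\eps,
\end{equation}
and both terms are nonnegative. We draw three consequences.

First, $Z\ge s_ih_i-\eps$, that is,
\begin{equation}\label{eq:surplus}
Z-\lambda S\ge\delta s_i-\eps\qquad\text{for every }i.
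\end{equation}

Second, if $s_j\le1/2$, then $s_j(v_j-h_j)\le\eps$ by \eqref{eq:regret}, so
\begin{equation}\label{eq:small}
Z\le s_jv_j\le s_jh_j+\eps=\delta s_j+\lambda S+\eps.
\end{equation}
Together with \eqref{eq:surplus}, this gives
\begin{equation}\label{eq:spread}
s_j\ge\min\{1/2,\ s_i-2\eta\}\qquad\text{for all }i,j.
\end{equation}

Third, suppose $s_i\ge8N\eta$. Then $s_iv_i\ge8N\eps$, so \eqref{eq:regret} gives $Z\ge(1-\frac1{8N})s_iv_i>0$. Consider the distributions $\hat\sigma_i(b)=\sigma_i(b)/s_i$ and $\hat z(b)=z(b)/Z$ on $\ZZ_m$. They satisfy
\[
\hat\sigma_i(b)\ge\frac{z(b)}{s_iv_i}\ge\Big(1-\frac1{8N}\Big)\hat z(b).
\]
Writing $\TV$ for total variation distance, we get
\begin{equation}\label{eq:tv}
\TV(\hat\sigma_i,\hat z)\le\frac1{8N}\qquad\text{whenever }s_i\ge8N\eta.
\end{equation}

\paragraph{Step 2: a PPE approximator puts little mass on coordination.}
Let $f\in\Ff_\PPE^\eps$ and define $\sigma^\rho$ by \eqref{eq:pull}. Each $\sigma^\rho$ is an $\eps$-NE of $u$, and we mark the quantities of Step 1 with the superscript $\rho$. We claim that
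\begin{equation}\label{eq:claim}
s_i^\rho<11N\eta\qquad\text{for all $\rho$ and $i$}.
\end{equation}
Suppose that this fails for some $\rho$ and $i$. Given any $\rho'\in\Gg$, pass from $\rho^0=\rho$ to $\rho^N=\rho'$ by replacing coordinate $t$ at step $t$. By fact (c) in the proof of Lemma~\ref{lem:average}, the profiles at $\rho^{t-1}$ and $\rho^t$ have the same $t$-th component. By \eqref{eq:spread} and induction on $t$,
\[
s_j^{\rho^t}\ge(11N-2t-2)\eta\ge8N\eta\qquad\text{for all $j$ and }0\le t\le N.
\]
Applying \eqref{eq:tv} to the common component gives $\TV(\hat z^{\rho^{t-1}},\hat z^{\rho^t})\le1/(4N)$. Hence $\TV(\hat z^\rho,\hat z^{\rho'})\le1/4$.

Now let $\rho'=\rho\gamma$, where $\gamma$ ranges over the cyclic shifts. By fact (a), the distributions $\hat z^{\rho\gamma}$ are the shifts of $\hat z^\rho$, so their average is uniform. By convexity, $\hat z^\rho$ is within distance $1/4$ of uniform. Dropping the superscript, this says $\sum_b\min\{\hat z(b),1/m\}\ge3/4$. Since $y^{1/N}\ge m^{1-1/N}\min\{y,1/m\}$ for $y\ge0$, H\"older's inequality gives
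\[
S^{1/N}\ge\sum_b\prod_j\sigma_j(b)^{1/N}=Z^{1/N}\sum_b\hat z(b)^{1/N}\ge\frac34\,m^{1-1/N}Z^{1/N}.
\]
Thus $Z\le\lambda S$. But \eqref{eq:surplus} gives $Z-\lambda S\ge(11N-1)\eps>0$. This contradiction proves \eqref{eq:claim}.

\paragraph{Step 3: welfare.}
By \eqref{eq:claim}, every $s_i^\rho$ is less than $\eps/(3\bar g)\le1/3$. So \eqref{eq:small} applies, and for all $\rho$ and $i$,
\[
u_i(\sigma^\rho)\le h_i^\rho+\eps\le\delta+\lambda\Big(\frac{\eps}{3\bar g}\Big)^{N-1}+\eps.
\]
Using $3m\ge2M$ and $(\eps/M)^{N-1}\le\bar g^{\,N}$, the middle term is at most $(4/3)^N2^{1-N}\bar g\le\bar g$. Each player therefore gets at most $(33N+2)\bar g$. On $\Dd_u$, some NE oracle gives each player $1$. Hence $R_\PPE(\eps)\le(33N+2)\bar g\le90N\bar g$. \qed

\subsection{Proof of Theorem~\ref{thm:ppe-lower}}\label{app:ppe-lower}

Put $q=M^{1-N}$ and $\kappa=K^{1/(N+2)}/3$. Since $K\le M^{N-1}$, we have $\kappa<M$. Let $W(u)$ be the largest welfare of an invariant product strategy, with no incentive constraint. Both $W$ and $\OPT$ are constant on each $\Gg$-orbit of games, so we may define $f$ separately in the following two cases.

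\paragraph{Case 1: $W(u)\ge\kappa q\,\OPT(u)$.}
Use the approximator of Lemma~\ref{lem:select}. By multilinearity, $W(u)$ is attained at some $\tau$ whose components are uniform on $\Aut(u)$-orbits. Apply Lemma~\ref{lem:anchor} to these orbits, and put $P=\prod_ip_i$. We have $\sigma_j\ge p_j\tau_j$ pointwise, and $\sum_i(1/p_i-1)\ge\sum_i(1-p_i)\ge1-P$. Hence
\[
\SW(f(u),u)\ge\SW(\sigma,u)\ge P\,W(u)+(1-P)\eps\ge\min\{\kappa,K/N\}\,q\,\OPT(u),
\]
where the last step uses $\OPT(u)\le N$. This suffices, because $N\ge3$ and $K\ge1$.

\paragraph{Case 2: $W(u)<\kappa q\,\OPT(u)$.}
Let $u^\circ$ be the lexicographically least game in the $\Gg$-orbit of $u$. Let $O^\circ$ be the $\Aut(u^\circ)$-orbit of its lexicographically least optimal joint action. For $u=\rho u^\circ$ put $O=\rho O^\circ$. This set does not depend on the choice of $\rho$, and it is an $\Aut(u)$-orbit of optimal joint actions. Let $B_i$ be its projection to $\Aa_i$, let $d_i=|B_i|$, and let $\tau_i$ be uniform on $B_i$. Let $\ell$ be the first player with the largest $d_i$. Then
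\begin{equation}\label{eq:density}
d_\ell^{\,1-n}\le\frac{|O|}{\prod_id_i}\le\frac{W(u)}{\OPT(u)}<\kappa q.
\end{equation}
Since $d_\ell\le M$ and $\kappa<M$, this forces $n=N$ and $\kappa>1$. It also gives $|O|<\kappa M$.

Put $t_0=2\kappa^{(N+1)/(N-1)}>1$. Since $N2^{N-1}\le3^{N+2}$,
\begin{equation}\label{eq:t0}
N\kappa\,t_0^{N-1}\le K.
\end{equation}
By \eqref{eq:density}, $d_\ell^{\,N-1}>M^{N-1}/\kappa\ge K/\kappa\ge t_0^{N-1}$. So the integer $r=\lceil d_\ell/t_0\rceil$ lies in $[1,d_\ell]$, and $t=d_\ell/r$ lies in $[t_0/2,t_0]$.

Let $T$ consist of the $r$ actions of $B_\ell$ with the smallest labels, and let $O_T=\{a\in O:a_\ell\in T\}$. The fibres of $O\to B_\ell$ have equal size, so $|O_T|=|O|/t$. Define $f(u)=\sigma$, where $\sigma_\ell=\tau_\ell$, and for $j\ne\ell$ the strategy $\sigma_j$ is the $j$-th marginal of the uniform distribution on $O_T$. As in Lemma~\ref{lem:select}, this definition is semialgebraic.

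\emph{Equivariance.} Permuting the actions of player $\ell$ permutes $\tau_\ell$ in the same way. Permuting the actions of a player $j\ne\ell$ leaves $T$ unchanged, and so permutes $\sigma_j$ in the same way. Thus $f$ is PPE.

\emph{Accuracy.} The uniform distribution on $O$ has marginals $\tau_j$, so $\sigma_j\le t\tau_j$ pointwise for every $j$. For any action $a_i$, the value $u_i(a_i,\tau_{-i})$ is unchanged when $a_i$ is replaced by the uniform distribution on its orbit. It is therefore at most $W(u)<N\kappa q$. Since payoffs are nonnegative, \eqref{eq:t0} gives
\[
\Ee(\sigma,u)\le\max_{i,a_i}u_i(a_i,\sigma_{-i})\le t^{N-1}N\kappa q\le Kq=\eps.
\]

\emph{Welfare.} Each $a\in O_T$ has probability at least $d_\ell^{-1}|O_T|^{1-N}$ under $\sigma$. Hence
\[
\frac{\SW(\sigma,u)}{\OPT(u)}\ge\frac1{d_\ell}\Big(\frac t{|O|}\Big)^{N-2}\ge\Big(\frac t\kappa\Big)^{N-2}q\ge\kappa^{2(N-2)/(N-1)}q\ge\kappa q\ge\frac{K^{1/(N+2)}}N\,q.
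\]
The last two steps use $\kappa>1$ and $N\ge3$. \qed

\end{document}
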